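\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sn}{{\sim}}
\newcommand{\lif}{\leftarrow}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\supp}{\mathbf{sup}}
\newcommand{\eqN}{\equiv_{N_2}}
\newcommand{\ax}[1]{\textbf{#1}}

\title{The Equational Laws of Causal Rejection:\\ Complete Axioms for an Update Operator\\ on Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osorio and Cuevas showed that the causal rejection update of one extended logic program by another can be written without new atoms. Their operator can therefore be nested, and we determine which equations it satisfies on finite propositional programs. Call an equation built from update, union and the empty program a \emph{law} if its two sides always have the same answer sets after any further update. We prove that the laws are the identities of a five-element algebra, and that they all follow from five short axioms together with the usual axioms of union. A second finite system is complete for the laws without union. Recognizing laws is coNP-complete, and adding to the axioms any equation that is not a law makes the operator associative. We also show that the bracketings of an update sequence define pairwise different semantics, which inclusion of answer sets orders as the Tamari lattice. Justified updates are at the bottom of this lattice, and the update answer sets of Eiter \textit{et al.} are at the top.
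\end{abstract}

\section{Introduction}\label{sec:intro}

The characterization of answer sets by the logic of here-and-there with strong negation, $\mathbf{N_2}$, allows us to reason about programs by replacing equivalent parts \cite{pearce,lpv}. This works well as long as programs are combined by union. An agent whose new rules may contradict its old ones needs a second way of combining them, namely an update. Many semantics for updates follow the principle of causal rejection, under which an old rule is set aside only when a newer rule with the opposite head has a true body. Two basic ones are the justified updates of Leite and Pereira \cite{lp} and the update answer sets of Eiter, Fink, Sabbatini and Tompits \cite{efst}.

Such semantics are commonly assessed against a list of structural properties, such as initialization, idempotence, absorption and augmentation \cite{efst,oc,sbl}. Many of these properties are equations between expressions built from updates and unions. They have been proposed and verified one at a time. As far as we know, it has not been asked whether the list is complete, or whether any finite list could be.

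The work of Osorio and Cuevas \cite{oc} makes it possible to pose this question exactly. They proved that the update of \cite{efst}, for two programs, is computed by an operator $\oplus_3$ that only strengthens the bodies of the old rules. We write $\oplus$ for this operator. Its output is a program over the original atoms, so it can serve as either operand of another update. Programs thus form an algebra under $\oplus$, $\cup$ and $\emptyset$, and we can ask:

\begin{center}
\emph{What are all the equations that this update operator satisfies?}
\end{center}

\noindent The simplest candidate, associativity, fails. So the question includes a second one: how are the different bracketings of $P_1\oplus\dots\oplus P_n$ related?

The closest earlier work is that of Slota and Leite \cite{sl13,sl17}. For programs with default negation in the heads, they give binary operators that condense a sequence from left to right, one for justified updates and another for update answer sets. It is known that the first semantics is contained in the second, that they differ, and that they agree on acyclic programs \cite{leite,homola,sl17}. Eiter \textit{et al.} had already observed that nesting their own construction, which uses new atoms, may change the answer sets \cite{efst}. Outside logic programming, complete equations are known for prioritized combinations of preference relations \cite{ars} and for overriding and updating partial functions \cite{bjsv,js}. In those settings overriding is associative. It is not so for programs, because a rule can cancel an objection to a literal without giving a non-circular derivation of that literal.

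We obtain four results, all for finite propositional programs whose rule heads are literals or empty. First, we show that the equations that remain valid under further updates are the identities of a five-element algebra, and we give finite complete sets of axioms for them, with and without union (Theorem~\ref{thm:main}). From this we also characterize the equations that are valid when no further update is made (Theorem~\ref{thm:weak}). Second, we prove that the axioms have only three proper equational extensions, all of them associative (Theorem~\ref{thm:four}). Third, we prove that deciding validity is coNP-complete (Theorem~\ref{thm:conp}). Finally, we show that the single operator $\oplus$ gives both of the semantics mentioned above, as the two ends of a Tamari lattice of different semantics. Every monotone distribution of finitely many answer sets over that lattice is realized by some update sequence (Theorems~\ref{thm:mono} and~\ref{thm:univ}). Conditional postulates, such as those that assume disjoint alphabets or the existence of answer sets, are outside our scope.

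Section~\ref{sec:back} fixes the notation and recalls the update operator. Section~\ref{sec:prop} states the axioms. Section~\ref{sec:five} introduces the five-element algebra, Section~\ref{sec:comp} presents completeness and its consequences, and Section~\ref{sec:brack} treats bracketings. We conclude in Section~\ref{sec:concl}. Two lemmas are proved in the appendices.

\section{Background}\label{sec:back}

This section collects what we need about answer sets, updates, equations and bracketings.

\subsection{Programs and Answer Sets}

A \emph{literal} is an atom $a$ or its strong negation $\sn a$, and $\sn L$ is the literal complementary to $L$. A \emph{body} is a formula built from literals, $\top$ and $\bot$ with $\wedge$, $\vee$ and default negation $\neg$. A \emph{rule} has the form $L\lif F$ or $\bot\lif F$, where $F$ is a body. Rules of the second form are \emph{constraints}, and the \emph{fact} $L\lif\top$ is written $L$. A \emph{program} is a finite set of rules. It is an \emph{extended logic program} (ELP) if each body is a conjunction of literals and default negations of literals. As in \cite{oc}, an ELP is \emph{tau-free} if no rule has its own head as a conjunct of its body.

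Let $S$ be a consistent set of literals and let $H\subseteq S$. We put $(H,S)\models L$ iff $L\in H$, and $(H,S)\models\neg F$ iff $(S,S)\not\models F$. The other connectives are treated classically. If a body is true at $(H,S)$, then it is true at $(H',S)$ whenever $H\subseteq H'\subseteq S$. A rule is \emph{applicable} in $S$ if its body is true at $(S,S)$.

The pair $(H,S)$ is a \emph{model} of a program $P$ if no constraint of $P$ is applicable in $S$ and, for both $H'=H$ and $H'=S$, every rule $L\lif F$ of $P$ with $(H',S)\models F$ has $L\in H'$. The set $S$ is an \emph{answer set} of $P$ if $(S,S)$ is a model of $P$ and no $(H,S)$ with $H\subsetneq S$ is. These are the usual consistent answer sets \cite{gl,ltt,lpv}, and $\AS(P)$ denotes their collection. We write $P\equiv Q$ if $\AS(P)=\AS(Q)$, and $P\eqN Q$ if $P$ and $Q$ have the same models. The latter relation is strong equivalence \cite{lpv}.

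\subsection{Update Programs}

For a program $Q$, let $\supp(L,Q)$ be the disjunction of the bodies of the rules of $Q$ with head $L$. The empty disjunction is $\bot$.

\begin{definition}[\cite{oc}]
The program $P\oplus Q$ consists of
\begin{itemize}
\item[(i)] the constraints of $P$;
\item[(ii)] the rule $L\lif F\wedge\neg\supp(\sn L,Q)$, for each rule $L\lif F$ of $P$;
\item[(iii)] the rules of $Q$, including its constraints.
\end{itemize}
\end{definition}

\noindent In \cite{oc} the operands are ELPs. We apply the same definition to arbitrary programs.

Let $\bP=(P_1,\dots,P_n)$ be a sequence of ELPs and $S$ a consistent set of literals. Two rules \emph{conflict} if their heads are complementary literals. By downward recursion on $i$, let $\Rej_i(S)$ consist of the applicable rules of $P_i$ that conflict with an applicable rule of $P_j\setminus\Rej_j(S)$ for some $j>i$. Define $\Rej'_i(S)$ in the same way, with $P_j$ in place of $P_j\setminus\Rej_j(S)$. Then $S$ is an \emph{update answer set} of $\bP$ if it is an answer set of $\bigcup_i(P_i\setminus\Rej_i(S))$; see \cite[Theorem~4]{efst}. It is a \emph{justified update} of $\bP$ if it is an answer set of $\bigcup_i(P_i\setminus\Rej'_i(S))$. This is the semantics of \cite{lp}, as presented in \cite{sl17}, with conflicts expressed by strong negation.

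\subsection{Terms and Equations}

\emph{Terms} are built from variables and the constant $0$ by a sum $s+t$ and a product $st$. A term is \emph{union-free} if it contains no sum. If the variables of $t$ are among $x_1,\dots,x_n$, then $t(\bP)$ is the program obtained by reading $x_i$ as $P_i$, the constant as $\emptyset$, the sum as $\cup$ and the product as $\oplus$. Thus $xy$ stands for ``$x$ updated by $y$''. We abbreviate the equation $s+t=t$ by $s\le t$.

Derivations use the ordinary rules of equational logic: reflexivity, symmetry, transitivity, substitution and replacement of equals. A \emph{theory} is a set of equations closed under these rules. In the union-free language, all terms in a derivation or a theory must be union-free.

\subsection{The Tamari Order}

Let $\mathcal B_n$ be the set of bracketings of the product $x_1x_2\cdots x_n$. It has $\frac1n\binom{2n-2}{n-1}$ elements. We write $s\preceq t$ if $t$ can be reached from $s$ by repeatedly replacing a subterm $(r_1r_2)r_3$ by $r_1(r_2r_3)$. This is the \emph{Tamari order}. It is a lattice, with the left-nested bracketing at the bottom and the right-nested one at the top \cite{ht,zeil}.

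We use its description by bracketing vectors \cite{ht,pallo}. Let $\ell_j(t)$ be the index of the first variable of the largest subterm of $t$ that ends with $x_j$. Then $s\preceq t$ iff $\ell_j(s)\le\ell_j(t)$ for all $j$. Equivalently, let $N(t)$ be the set of pairs $(i,j)$ with $1\le i<j<n$ such that no subterm of $t$ contains $x_i$ and ends with $x_j$. Then
\begin{equation}\label{eq:tamari}
s\preceq t\quad\text{iff}\quad N(s)\subseteq N(t).
\end{equation}

\section{Properties}\label{sec:prop}

Strongly equivalent programs may behave differently once they are updated. Slota and Leite showed that this cannot be avoided by an operator that respects support and updates facts in the expected way \cite{sl14}. We therefore distinguish two senses in which an equation can be valid.

\begin{definition}
An equation $s=t$ is a \emph{law} if $s(\bP)\oplus U\equiv t(\bP)\oplus U$ for every sequence $\bP$ of ELPs and every ELP $U$. It is a \emph{weak law} if $s(\bP)\equiv t(\bP)$ for every sequence $\bP$ of ELPs.
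\end{definition}

Our first system of axioms, which we call \ax{U}, is the following.

\medskip
\begin{tabular}{ll}
\ax{U-0}: & $+$ is associative, commutative and idempotent, with unit $0$.\\
\ax{U-1}: & $0x=x=x0$.\\
\ax{U-2}: & $(x+y)z=xz+yz$.\\
\ax{U-3}: & $x(y+z)=(xy)z+y$.\\
\ax{U-4}: & $x((yz)w)\le x(y(zw))$.\\
\ax{U-5}: & $x(yz)\le (xy)z+x(wz)$.
\end{tabular}
\medskip

\noindent \ax{U-1} combines the known properties of initialization and immunity to empty updates. \ax{U-2} says that old rules are treated independently of each other. By \ax{U-3}, two simultaneous updates can be made in succession if the first is afterwards reinstated. For $x=0$, axiom \ax{U-4} is the \emph{semi-associative law} $(yz)w\le y(zw)$, and in general it says that this law also applies inside an update. \ax{U-5} limits the failure of associativity: if $z$ cancels an objection of $y$ to a rule of $x$, then $z$ would equally cancel the objection of any other program $w$.

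From \ax{U-0} to \ax{U-2} we get $y=0y\le xy$. From \ax{U-3} with $x=0$ we get $yz\le y+z$. Hence \ax{U} proves
\begin{equation}\label{eq:sandwich}
y\ \le\ xy\ \le\ x+y .
\end{equation}
These inequalities are equational forms of the properties \ax{BK-2} and \ax{BK-3} of \cite{oc}. They imply idempotence, $xx=x$, and the augmented update property, $x(x+y)=x+y$.

Our second system, which we call \ax{F}, is union-free.

\medskip
\begin{tabular}{ll}
\ax{F-1}: & $0x=x=x0$.\\
\ax{F-2}: & $((xz)y)z=(xy)z$.\\
\ax{F-3}: & $((xy)z)(yz)=(xy)z$.\\
\ax{F-4}: & $\big(x(y(zw))\big)\big(x((yz)w)\big)=x(y(zw))$.\\
\ax{F-5}: & $\big(x(wz)\big)\big((xy)z\big)=w(x(yz))$.
\end{tabular}
\medskip

\noindent \ax{F-2} and \ax{F-3} describe repeated updates. \ax{F-4} and \ax{F-5} take over the roles of \ax{U-4} and \ax{U-5}.

\section{A Five-Valued Algebra for Updates}\label{sec:five}

In this section we reduce the behavior of a program at one literal to five values. A program may be silent about the literal, speak only in its favor (\emph{pro}), or object to it (\emph{con}). In the last two cases we also record whether it derives the literal.

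\begin{definition}
The algebra $\bC$ has the elements $0,p,p^*,c,c^*$. The elements $p^*$ and $c^*$ are \emph{marked}. The \emph{status} of an element is obtained by deleting its star, and statuses are ordered by $0<p<c$. The sum $\alpha+\beta$ has the larger of the two statuses, and it is marked iff $\alpha$ or $\beta$ is. The product is
\[
\alpha\beta=\begin{cases}\alpha&\text{if }\beta=0,\\ p^*&\text{if $\beta=p$ and $\alpha$ is marked},\\ \beta&\text{otherwise.}\end{cases}
\]
\end{definition}

\noindent The status of $\alpha\beta$ is that of $\beta$, unless $\beta=0$. Moreover,
\begin{equation}\label{eq:mark}
\text{$\alpha\beta$ is marked iff $\beta$ is marked, or $\alpha$ is marked and the status of $\beta$ is not $c$.}
\end{equation}
Taking statuses is a homomorphism onto the subalgebra $\{0,p,c\}$. That subalgebra is isomorphic to the subalgebra $\bD=\{0,c,c^*\}$, in which the product returns its last nonzero operand and is associative. A term has value $0$ iff all its variables do.

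\begin{definition}
Let $(H,S)$ be a pair as in Section~\ref{sec:back} and let $L$ be a literal. The value $v_{H,S,L}(P)\in\bC$ of a program $P$ has status $c$ if some rule of $P$ with head $\sn L$ is applicable in $S$. Failing that, it has status $p$ if some rule with head $L$ is applicable in $S$, and status $0$ otherwise. It is marked iff $P$ has a rule $L\lif F$ with $(H,S)\models F$.
\end{definition}

\begin{lemma}\label{lem:hom}
Each map $v=v_{H,S,L}$ satisfies $v(\emptyset)=0$, $v(P\cup Q)=v(P)+v(Q)$ and $v(P\oplus Q)=v(P)v(Q)$.
\end{lemma}

\begin{proof}
The first two equations are immediate. For the third, note that the truth of the added conjuncts depends only on $S$. If $v(Q)=0$, the conjuncts added to the rules of $P$ for $L$ and for $\sn L$ are true, so $v(P\oplus Q)=v(P)$. If $v(Q)$ has status $c$, those added to the rules for $L$ are false, so $v(P\oplus Q)=v(Q)$. If $v(Q)$ has status $p$, those added to the rules for $L$ are true and those added to the rules for $\sn L$ are false. Then $v(P\oplus Q)$ has status $p$, and it is marked iff $v(P)$ or $v(Q)$ is.
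\end{proof}

Conversely, a computation in $\bC$ can be observed through answer sets. Consider the tau-free ELPs
\begin{gather*}
Q_0=\{b\lif a\},\qquad Q_p=Q_0\cup\{a\lif b\},\qquad Q_{p^*}=Q_0\cup\{a\},\\
Q_c=Q_0\cup\{\sn a\},\qquad Q_{c^*}=Q_0\cup\{a,\ \sn a\}.
\end{gather*}

\begin{lemma}\label{lem:test}
Let $h$ be an assignment of elements of $\bC$ to the variables. Then $\{a,b\}$ is an answer set of $R=t(Q_{h(x_1)},\dots,Q_{h(x_n)})$ iff $h(t)=p^*$.
\end{lemma}

\begin{proof}
If $t$ has no variables, then $R=\emptyset$ and $h(t)=0$. Otherwise let $S=\{a,b\}$. Since $v_{\emptyset,S,a}(Q_\alpha)=\alpha$, Lemma~\ref{lem:hom} gives $v_{\emptyset,S,a}(R)=h(t)$. All heads in $R$ are among $a$, $\sn a$ and $b$. There is a rule with head $b$, and every such rule is $b\lif a$ up to conjuncts $\neg\bot$. Hence $(S,S)$ is a model of $R$ iff the status of $h(t)$ is not $c$. Suppose this is so. If $h(t)$ is unmarked, then $(\emptyset,S)$ is also a model. If it is marked, then every model $(H,S)$ has $a\in H$, and so $b\in H$.
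\end{proof}

Given an occurrence of a variable in a term $t$, its \emph{judges} are the right operands $r_2$ of those subterms $r_1r_2$ of $t$ for which the occurrence lies in $r_1$. We write $\alpha\sqsubseteq\beta$ if $\alpha$ and $\beta$ have the same status and $\beta$ is marked whenever $\alpha$ is.

\begin{lemma}\label{lem:judge}
\begin{itemize}
\item[(a)] Under any assignment, $t$ is marked iff some occurrence of a marked variable in $t$ has no judge of status $c$.
\item[(b)] The product of $\bC$ is monotone with respect to $\sqsubseteq$ in both operands.
\item[(c)] $(\alpha\beta)\gamma\sqsubseteq\alpha(\beta\gamma)$. The two sides differ iff $\alpha$ is marked, $\beta=c$ and $\gamma=p$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:mark} by induction on $t$, and (b) follows directly from \eqref{eq:mark}. In (c) the two sides are equal if $\gamma\ne p$. If $\gamma=p$, both have status $p$. The left side is then marked iff $\alpha\beta$ is, and the right side iff $\alpha$ or $\beta$ is.
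\end{proof}

\begin{example}\label{ex:stars}
The exceptional case in (c) corresponds to the following programs, adapted from an example in \cite{oc}.

\medskip
\begin{tabular}{ll}
Let $P_1$ be: & see-stars.\\
Let $P_2$ be: & $\sn$see-stars.\\
Let $P_3$ be: & see-stars $\lif$ see-venus.\\
 & see-venus $\lif$ see-stars.
\end{tabular}
\medskip

\noindent The only answer set of $(P_1\oplus P_2)\oplus P_3$ is \{$\sn$see-stars\}. The program $P_1\oplus(P_2\oplus P_3)$ also has the answer set \{see-stars, see-venus\}. There $P_3$ disables the rule of $P_2$, and the fact of $P_1$ supplies the derivation that $P_3$ lacks.
\end{example}

\section{Completeness of the Properties}\label{sec:comp}

We now show that the axioms of Section~\ref{sec:prop} account for all laws. By an \emph{update theory} we mean a theory in the full language that contains \ax{U}, or a theory in the union-free language that contains \ax{F}. The next lemma is the main technical step. Its proof is in Appendix~\ref{app:sep}.

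\begin{lemma}[Separation]\label{lem:sep}
Let $T$ be an update theory, and let $s=t$ be an equation of its language that is not in $T$. Then there are an assignment $h$ of values in $\{0,p,c,c^*\}$ to the variables, and a variable $x$ of $s$ or $t$ with $h(x)=c^*$, such that:
\begin{itemize}
\item[(i)] exactly one of $h(s)$ and $h(t)$ is marked;
\item[(ii)] if $r=r'$ is in $T$ and $h$ marks none of its variables other than $x$, then $h(r)$ is marked iff $h(r')$ is;
\item[(iii)] if $T$ contains associativity of the product, then $h$ takes its values in $\bD$.
\end{itemize}
\end{lemma}

\noindent Soundness is a short calculation, which is given in Appendix~\ref{app:sound}.

\begin{lemma}\label{lem:sound}
The axioms \ax{U} and \ax{F} hold in $\bC$.
\end{lemma}

Call an equation \emph{balanced} in a subalgebra of $\bC$ if every assignment in that subalgebra marks both sides or neither.

\begin{theorem}\label{thm:main}
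For any terms $s$ and $t$, the following are equivalent.
\begin{itemize}
\item[(a)] $s=t$ is a law.
\item[(b)] $s=t$ is balanced in $\bC$.
\item[(c)] $s=t$ is derivable from \ax{U}.
\item[(d)] $s=t$ holds in $\bC$.
\item[(e)] $s(\bP)\oplus U\eqN t(\bP)\oplus U$ for every sequence $\bP$ of programs and every program $U$.
\end{itemize}
If $s$ and $t$ are union-free, these conditions hold iff $s=t$ is derivable from \ax{F}.
\end{theorem}

\begin{proof}
Assume (a) and let $h$ be an assignment. Take $P_i=Q_{h(x_i)}$ and $U=Q_p$. By Lemma~\ref{lem:test}, $h(s)p=p^*$ iff $h(t)p=p^*$. Since $\alpha p=p^*$ iff $\alpha$ is marked, (b) follows.

Lemma~\ref{lem:sep}(i), applied to the theory generated by \ax{U}, shows that (b) implies (c). Lemma~\ref{lem:sound} shows that (c) implies (d). For union-free terms, both steps also apply with \ax{F} in place of \ax{U}.

Assume (d). Then $s$ and $t$ have the same variables, as we see by giving one variable the value $p$ and the others $0$. So the two programs in (e) have the same constraints. By Lemma~\ref{lem:hom} they have the same value under every map $v_{H,S,L}$. The models of a program are determined by its constraints and by which of these values are marked. This gives (e), which clearly implies (a).
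\end{proof}

The proof shows that an equation that is not a law already fails on tau-free ELPs over two atoms. Note also that Lemmas~\ref{lem:sep} and~\ref{lem:sound} give the following associative counterpart.

\begin{corollary}\label{cor:assoc}
An equation is derivable from \ax{U} and associativity iff it holds in $\bD$, iff it is balanced in $\bD$. The same is true of \ax{F} for union-free equations.
\end{corollary}

\noindent The associative case is essentially the algebra of priorities studied by Andr\'eka, Ryan and Schobbens \cite{ars}, and we claim no novelty for it. We need it to describe the weak laws.

\begin{theorem}\label{thm:weak}
For any terms $s$ and $t$, the following are equivalent.
\begin{itemize}
\item[(a)] $s=t$ is a weak law.
\item[(b)] Under every assignment in $\bC$ the terms $s$ and $t$ have the same status, and they have the same value if this status is $p$.
\item[(c)] $s(\bP)\eqN t(\bP)$ for every sequence $\bP$ of programs.
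\item[(d)] $st=t$ and $ts=s$ are derivable from \ax{U}, and $s=t$ is derivable from \ax{U} and associativity.
\end{itemize}
Every law is a weak law, and every union-free weak law is a law.
\end{theorem}

\begin{proof}
Assume (a). By Lemma~\ref{lem:test}, $s$ and $t$ have value $p^*$ under the same assignments. Giving one variable the value $p^*$ and the others $0$, we see that they have the same variables. So they have status $0$ under the same assignments. Marking all nonzero variables does not change the status of a term, and it puts its value in the subalgebra $\{0,p^*,c^*\}$. So $s$ and $t$ also have status $p$ under the same assignments, and (b) follows.

Assume (b). The terms have the same variables, so $s(\bP)$ and $t(\bP)$ have the same constraints. Let $(H,S)$ be a model of $s(\bP)$, let $H'\in\{H,S\}$, and suppose that $v_{H',S,L}(t(\bP))$ is marked. If this value were $c^*$, then $t(\bP)$ would have status $c$ at both $L$ and $\sn L$. So would $s(\bP)$, and $S$ would be inconsistent. The value is therefore $p^*$. By (b) it is also the value of $s(\bP)$, whence $L\in H'$. Thus $(H,S)$ is a model of $t(\bP)$. By symmetry we obtain (c), which implies (a).

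By Corollary~\ref{cor:assoc}, the last condition of (d) says that $s$ and $t$ always have the same status. Elements $\alpha,\beta$ with the same status satisfy $\alpha\beta=\beta$ and $\beta\alpha=\alpha$, except when $\{\alpha,\beta\}=\{p,p^*\}$. Hence (d) is equivalent to (b) by Theorem~\ref{thm:main}.

Every law satisfies (b). Finally, let $s,t$ be union-free terms that satisfy (b), and take an assignment under which they are nonzero. By induction, a nonzero union-free term has the status of its last nonzero variable, and if that status is $c$ it has the value of that variable. The last nonzero variables of $s$ and $t$ coincide, since otherwise we could change one to $p$ and the other to $c$, contradicting (b). So $s$ and $t$ agree when their status is $c$ as well, and $s=t$ holds in $\bC$.
\end{proof}

\begin{example}
In the presence of union the two notions differ. By Lemma~\ref{lem:judge}(c), the sides of $(xy)z+y=x(yz)+y$ differ only when $x$ is marked, $y=c$ and $z=p$. Their values are then $c$ and $c^*$. The equation is thus a weak law but not a law.
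\end{example}

One might hope to obtain a better operator by keeping all the laws and demanding a few more equations. The next theorem lists all the possibilities.

\begin{theorem}\label{thm:four}
In each of the two languages there are exactly four update theories. They form a chain: the laws; the theory obtained by adding $(xy)z=x(yz)$; the theory obtained by also adding $xy=yx$; and the set of all equations. In particular, adding to \ax{U} any equation that is not a law makes associativity derivable.
\end{theorem}

\begin{proof}
The algebras $\bC$, $\bD$ and $\{0,c\}$ show that the four theories are different. Let $T$ be an update theory.

Suppose that $T$ does not contain $(y_1y_2)y_3=y_1(y_2y_3)$, and apply Lemma~\ref{lem:sep} to this equation. By Lemma~\ref{lem:judge}(c), we have $h(y_1)=c^*$, $h(y_2)=c$ and $h(y_3)=p$, so $x$ is $y_1$. Every element of $\bC$ is the value under $h$ of one of the terms $0$, $y_1$, $y_2$, $y_3$, $y_1y_3$. Let $r=r'$ be in $T$ and let $g$ be any assignment. Replace each variable $z$ of $r=r'$ by the one of these terms whose value under $h$ is $g(z)$. The resulting equation is in $T$, so by Lemma~\ref{lem:sep}(ii), $g(r)$ is marked iff $g(r')$ is. Thus every equation of $T$ is balanced in $\bC$, and $T$ is the set of laws by Theorem~\ref{thm:main}.

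Suppose next that $T$ contains associativity but not $y_1y_2=y_2y_1$. Lemma~\ref{lem:sep} now gives an assignment in $\bD$, and by (i) we have $\{h(y_1),h(y_2)\}=\{c,c^*\}$. The same substitution argument shows that every equation of $T$ is balanced in $\bD$. By Corollary~\ref{cor:assoc}, $T$ is the second theory.

Suppose finally that $T$ contains the third theory. In that theory the product is associative, commutative and idempotent with unit $0$, and in the full language $xy=x+y$ by \eqref{eq:sandwich}. So it equates all terms with the same variables. Any other equation has a variable $x$ on one side only. Substituting $0$ for the other variables gives $x=0$, from which all equations follow.
\end{proof}

Although the axioms are short, their consequences are hard to recognize.

\begin{theorem}\label{thm:conp}
Deciding whether an equation is a law is coNP-complete, and so is deciding whether it is a weak law. Both problems remain coNP-hard for equations built from variables and the product alone.
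\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:weak}, an assignment in $\bC$ certifies a negative answer, and the two problems coincide on union-free equations. For hardness we use the NP-complete problem \textsc{Set Splitting} \cite[SP4]{gj}. Given subsets $E_1,\dots,E_k$ of $\{y_1,\dots,y_n\}$, it asks for a coloring of the $y_j$ with two colors such that both occur in every $E_i$.

Write $\langle r_1,\dots,r_m\rangle$ for the left-nested product and $[r_1,\dots,r_m]$ for the right-nested one. Take new variables $x,z,w$. For $E_i=\{e_1,\dots,e_m\}$ put
\[
A_i=\langle z,e_1,\dots,e_m\rangle,\qquad B_i=\langle x,\,ze_1,\dots,ze_m\rangle,
\]
and let
\[
s=\langle x,A_1,\dots,A_k\rangle,\qquad t=[\,xz,\,B_1,\dots,B_k,\,z,\,y_1,\dots,y_n,\,w\,].
\]
We show that $st=t$ fails in $\bC$ iff a splitting exists.

Given a splitting, assign $p$ to the variables of one color and $0$ to those of the other. Put $x=p^*$, $z=c$ and $w=p$. Each $A_i$ has value $p$, so $s=p^*$. In $xz$ and in each $B_i$, the variable $x$ has a judge of value $c$. Hence $t=p$, whereas $st=p^*$.

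Conversely, suppose $st\ne t$ under some assignment. All variables of $s$ occur in $t$, so $t\neq0$. Therefore $t=p$ and $s$ is marked. If a product lies in $\{0,p\}$, then so does its right operand, and its left operand is unmarked. Consequently $xz$, the $B_i$, $z$ and the $y_j$ are all unmarked. We now use Lemma~\ref{lem:judge}(a). Since $s$ is marked, $x$ is marked and no $A_i$ has status $c$. Since $xz$ is unmarked, $z=c$. The last nonzero variable of $A_i$ is then an element of $E_i$ with value $p$. Since $B_i$ is unmarked, $ze$ has status $c$ for some $e\in E_i$, and so $e\ne p$. Coloring the variables according to whether their value is $p$ gives a splitting.
\end{proof}

\section{Bracketings of an Update Sequence}\label{sec:brack}

Each $t\in\mathcal B_n$ defines a semantics $\bP\mapsto\AS(t(\bP))$ for sequences of length $n$. In this section we determine how these semantics are related. The statement about the left-nested bracketing below is essentially the condensation result of \cite{sl13}, transposed to strong negation.

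\begin{theorem}\label{thm:mono}
Let $\bP$ be a sequence of $n$ ELPs. If $s\preceq t$, then $\AS(s(\bP))\subseteq\AS(t(\bP))$. The left-nested bracketing gives the justified updates of $\bP$, and the right-nested bracketing gives its update answer sets.\footnote{Theorem~5 of the arXiv version of \cite{efst} states that $\Rej$ and $\Rej'$ lead to the same answer sets. This is known to fail for three programs; see \cite[Section~2.4]{sl17}, or Example~\ref{ex:stars}. We do not use that statement.}
\end{theorem}

\begin{proof}
Let $s\preceq t$. By Lemmas~\ref{lem:hom} and~\ref{lem:judge}(b,c), we have $v_{H,S,L}(s(\bP))\sqsubseteq v_{H,S,L}(t(\bP))$ for all $H$, $S$ and $L$. The two programs have the same constraints. A pair $(S,S)$ is a model of a program iff no constraint is applicable and $\sn L\in S$ whenever the status at $L$ is $c$. So the two programs have the same models of the form $(S,S)$. Comparing marks, we see that every model $(H,S)$ of $t(\bP)$ is a model of $s(\bP)$. The inclusion follows.

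Now fix $S$. Each rule of $t(\bP)$ arises from a rule of some $P_i$ by adding conjuncts whose truth at $(H,S)$ depends only on $S$. Say that an applicable rule of $P_i$ \emph{survives} if these conjuncts are all true. Rules that are not applicable in $S$ have no effect on which pairs $(H,S)$ are models. Hence $S\in\AS(t(\bP))$ iff $S$ is an answer set of the set of surviving rules.

In the left-nested bracketing, a rule of $P_i$ with head $L$ receives the conjuncts $\neg\supp(\sn L,P_j)$ for $j>i$. If applicable, it survives iff it is not in $\Rej'_i(S)$. In the right-nested bracketing, for $i<n$, it receives the single conjunct $\neg\supp(\sn L,P_{i+1}\oplus(\cdots\oplus P_n))$. This conjunct is false iff a conflicting rule of a later program survives. By downward induction on $i$, an applicable rule of $P_i$ survives iff it is not in $\Rej_i(S)$.
\end{proof}

Monotonicity is the only restriction on how the answer sets of a sequence are distributed over its bracketings.

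\begin{theorem}\label{thm:univ}
Let $X$ be a finite nonempty set, and let $f$ assign a subset of $X$ to each element of $\mathcal B_n$ so that $s\preceq t$ implies $f(s)\subseteq f(t)$. Then there are a sequence $\bP$ of $n$ tau-free ELPs and pairwise different sets $S_e$, for $e\in X$, such that
\[
\AS(t(\bP))=\{S_e\mid e\in f(t)\}\qquad\text{for all }t\in\mathcal B_n .
\]
\end{theorem}

\begin{proof}
We use atoms $g$, $q_e$ for $e\in X$, and $a_{ij}$ for $1\le i<j<n$. For each such pair $(i,j)$ we put
\[
a_{ij}\ \text{ in }P_i,\qquad \sn a_{ij}\ \text{ in }P_j,\qquad a_{ij}\lif g\ \text{ in }P_{j+1}.
\]
We also put in $P_n$ the set $G$ of rules
\begin{align*}
\bot&\lif\neg g,\\
q_e&\lif\textstyle\bigwedge_{e'\ne e}\neg q_{e'}&&\text{for }e\in X,\\
g&\lif q_e\wedge\textstyle\bigwedge_{(i,j)\in N(s)}a_{ij}&&\text{for }s\in\mathcal B_n\text{ and }e\in f(s).
\end{align*}
Let $S_e$ consist of $g$, $q_e$ and all the $a_{ij}$.

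Fix $t$. Because of the constraint, we need only consider pairs $(H,S)$ with $g\in S$. At the literal $a_{ij}$, the program $P_i$ has value $p^*$ and $P_j$ has value $c$. The program $P_{j+1}$ has value $p^*$ if $g\in H$ and $p$ otherwise, and the other programs have value $0$. So $t(\bP)$ has status $p$, and none of its rules for $\sn a_{ij}$ is applicable. If $g\in H$, its value is marked. If $g\notin H$, then by Lemma~\ref{lem:judge}(a) its value is marked iff no judge of $x_i$ has status $c$.

A judge of $x_i$ has status $c$ iff it contains $x_j$ but not $x_{j+1}$, that is, iff it ends with $x_j$. Such a judge exists iff some subterm contains $x_i$ and ends with $x_j$; for the ``if'' direction, take the right operand of the smallest such subterm. Hence the value of $t(\bP)$ at $a_{ij}$ is marked iff $g\in H$ or $(i,j)\in N(t)$.

The rules of $G$ occur unchanged in $t(\bP)$. It follows that $t(\bP)$ has the same models, and thus the same answer sets, as
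\[
R_t=G\ \cup\ \{a_{ij}\lif g\mid 1\le i<j<n\}\ \cup\ \{a_{ij}\mid (i,j)\in N(t)\}.
\]
An answer set of $R_t$ contains $g$, all the $a_{ij}$, exactly one $q_e$ and no other literal, so it is some $S_e$. The set $S_e$ is an answer set iff some rule for $g$ fires from $q_e$ and the facts of $R_t$. This means that $N(s)\subseteq N(t)$ for some $s$ with $e\in f(s)$. By \eqref{eq:tamari} and the monotonicity of $f$, this holds iff $e\in f(t)$.
\end{proof}

\begin{corollary}
Let $s,t\in\mathcal B_n$. Then $\AS(s(\bP))\subseteq\AS(t(\bP))$ for all sequences $\bP$ of $n$ ELPs iff $s\preceq t$. There is a single such sequence on which all $\frac1n\binom{2n-2}{n-1}$ bracketings have different collections of answer sets.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:mono}, and Theorem~\ref{thm:univ} with $X=\mathcal B_n$ and $f(t)=\{s\mid s\preceq t\}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

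For the operator of Osorio and Cuevas, the search for unconditional equational properties is complete. Any proposed equation in update, union and the empty program can be tested on five values, and every law has a derivation from \ax{U}. An operator that obeys these laws and any further equation must be associative. The difference between justified updates and update answer sets, which is usually explained by whether rejected rules may reject others, turns out to be a choice of brackets for one operator.

We leave two questions open. The first is whether the implications between equations that hold in $\bC$ also have a finite axiomatization. The second is whether a comparable algebra exists for the refined semantics that exclude cyclic rejections, such as those of \cite{sbl}.

\appendix

\section{Proof of the Separation Lemma}\label{app:sep}

Fix an update theory $T$. In this appendix, equations between terms are understood to belong to $T$, and all references to sums are to be ignored in the union-free case. The proof follows the familiar pattern of a prime ideal argument. We enlarge a set of terms that omits $s$ until values in $\bC$ can be read off from it.

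\begin{definition}
An \emph{ideal} is a set $J$ of terms, closed under equality in $T$, such that $0\in J$; $u,v\in J$ implies $vu\in J$; $ru\in J$ implies $u\in J$; and $u+v\in J$ iff $u,v\in J$. We write $J:u=\{r\mid ru\in J\}$.
\end{definition}

\begin{lemma}\label{lem:ideal}
Each term $t$ belongs to an ideal $I_t$, in such a way that $s\in I_t$ and $t\in I_s$ imply $s=t$. Moreover, the following hold for every ideal $J$ and all terms $q,r,u,v$.
\begin{itemize}
\item[(I1)] If $u\in J$, then $J:u$ is an ideal that contains $J$.
\item[(I2)] $(ru)u=ru$. If $u,v\in J$, then $(ru)v\in J$ iff $(rv)u\in J$.
\item[(I3)] If $r(q(vu))\in J$, then $r((qv)u)\in J$. In particular, $q(vu)\in J$ implies $(qv)u\in J$.
\item[(I4)] If $(rv)u\in J$ and $r(qu)\in J$, then $r(vu)\in J$.
\item[(I5)] If $q,u,v\in J$ and $r((qv)u)\in J$, then $r(q(vu))\in J$.
\item[(I6)] If $v\in J$, then $r(v+u)\in J$ iff $(rv)u\in J$.
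\end{itemize}
\end{lemma}

\begin{proof}
In the proofs of (I5) we put $A=(qv)u$ and $B=q(vu)$. Both terms lie in $J$, so the hypothesis $rA\in J$ gives $(rA)B\in J$.

\medskip\noindent\emph{The full language.} By \eqref{eq:sandwich}, the ideals are the nonempty sets that are closed under sums and closed downward under $\le$. Let $I_t=\{r\mid r\le t\}$. Property (I1) follows from \ax{U-2}, and (I3), (I4) and (I6) follow from \ax{U-4}, \ax{U-5} and \ax{U-3}, respectively. For (I2), we have $ru=r(u+u)=(ru)u+u=(ru)u$, and the second statement follows from (I6) and the commutativity of the sum. For (I5), semi-associativity gives $B=A+B$, so $rB\in J$ by (I6).

\medskip\noindent\emph{The union-free language.} Setting $z=0$ in \ax{F-3} gives $(xy)y=xy$, and hence $yy=y$. Setting $x=0$ in \ax{F-5}, and then also $w=0$, gives
\begin{equation}\label{eq:aux}
(wz)(yz)=w(yz),\qquad z(yz)=yz.
\end{equation}
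Let $I_t=\{r\mid tr=t\}$. It contains $0$ and $t$. If $u,v\in I_t$, then \ax{F-3} gives $t(vu)=((tv)u)(vu)=(tv)u=t$. Next, by \ax{F-3}, the equation $(ru)u=ru$, \ax{F-2} and \eqref{eq:aux}, used in this order,
\[
(t(ru))u=\big((t(ru))u\big)\big((ru)u\big)=\big((t(ru))u\big)(ru)=(tu)(ru)=t(ru).
\]
So $t(ru)=t$ implies $tu=t$, and $I_t$ is an ideal. If $ts=t$ and $st=s$, then $s=st=s(ts)=ts=t$ by \eqref{eq:aux}.

Property (I3) follows from \ax{F-4} by taking the right operand. Under the hypotheses of (I4), $J$ contains $(r(qu))((rv)u)$. This term equals $q(r(vu))$ by \ax{F-5}, so $r(vu)\in J$. For the second statement of (I2), if $(ru)v\in J$ then $J$ contains $((ru)v)u$, which equals $(rv)u$ by \ax{F-2}. The converse is symmetric.

For (I1), clearly $J\subseteq J:u$. If $(rq)u\in J$, then $((rq)u)(qu)\in J$ by \ax{F-3}, so $qu\in J$. If $ru,qu\in J$, then $r(qu)=(ru)(qu)\in J$ by \eqref{eq:aux}, so $(rq)u\in J$ by (I3).

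For (I5), we get $(rB)A\in J$ from (I2). Since also $r(0A)=rA\in J$, property (I4) gives $r(BA)\in J$. Finally, $BA=B$ by \ax{F-4} with $x=0$.
\end{proof}

Call a term $u\in J$ \emph{harmless} for the ideal $J$ if $J:u=J$.

\begin{lemma}\label{lem:max}
Let $I$ be an ideal and $s\notin I$. Then there are an ideal $J\supseteq I$ and an occurrence in $s$ of a variable $x\notin J$ such that all judges of this occurrence are harmless for $J$, and every $u\in J$ is harmless for $J$ or satisfies $xu\in J$.
\end{lemma}

\begin{proof}
Write $J\trianglelefteq J'$ if $J\subseteq J'$ and every term harmless for $J$ is harmless for $J'$. This is a partial order on ideals. Let $u\in J$. If $v$ is harmless for $J$, then (I2) gives $(J:u):v=(J:v):u=J:u$. Also $(J:u):u=J:u$. Together with (I1), this shows that
\begin{equation}\label{eq:step}
J\trianglelefteq J:u,\quad\text{and $u$ is harmless for $J:u$.}
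\end{equation}

We first show by induction on $s$, for all ideals $I$ with $s\notin I$, that there are an ideal $J_0$ with $I\trianglelefteq J_0$ and an occurrence in $s$ of a variable $x\notin J_0$ whose judges are harmless for $J_0$. The term $s$ cannot be $0$. If it is a variable, take $J_0=I$. If it is a sum, apply the induction hypothesis to a summand outside $I$. Let $s$ be $s_1s_2$. If $s_2\notin I$, apply the hypothesis to $s_2$. Otherwise apply it to $s_1\notin I:s_2$. The one additional judge, $s_2$, is then harmless for $J_0$ by \eqref{eq:step}.

Now consider the ideals $J$ with $J_0\trianglelefteq J$ and $x\notin J$. The union of a nonempty $\trianglelefteq$-chain of them is an ideal that omits $x$. It is an upper bound of the chain: if $u$ is harmless for one member and $ru$ lies in the union, then $ru$ lies in that member or a later one, which therefore contains $r$. By Zorn's lemma there is a maximal such $J$. If $u\in J$ and $xu\notin J$, then $J:u$ omits $x$, so $J:u=J$ by \eqref{eq:step} and maximality.
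\end{proof}

Fix $J$ and $x$ as in Lemma~\ref{lem:max}. Call $u\in J$ \emph{rejecting} if $xu\in J$. Since $x\notin J$, each term of $J$ is harmless or rejecting, but not both. For $u\in J$ define
\[
\kappa(u)=\begin{cases}
c&\text{if $u$ is rejecting},\\
p&\text{if $u$ is harmless and $ku$ is harmless for some rejecting $k$},\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:kappa}
\begin{itemize}
\item[(a)] If $u$ is rejecting and $r$ is any term with $ru\in J$, then $ru$ is rejecting.
\item[(b)] $\kappa(0)=0$. For $u,v\in J$ we have $\kappa(vu)=\kappa(v)\kappa(u)$ and $\kappa(v+u)=\kappa(v)+\kappa(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The ideal $J:u$ contains $x$ and $r$, so $(xr)u\in J$. Also $x(0u)\in J$. By (I4), $x(ru)\in J$.

(b) The equation $\kappa(0)=0$ follows from $r0=r$. We next show that, for $u,v\in J$,
\begin{equation}\label{eq:rej}
\text{$vu$ is rejecting iff $\kappa(u)=c$, or $\kappa(u)=0$ and $v$ is rejecting.}
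\end{equation}
If $\kappa(u)=c$, this is (a). Let $\kappa(u)=p$, with witness $k$. Then $(xk)u\in J$. If $x(vu)$ were in $J$, then (I4) would give $x(ku)\in J$, contrary to the choice of $k$. Let $\kappa(u)=0$. If $v$ is rejecting, so is $vu$, by the definition of $\kappa$. If $v$ is harmless, then $x(vu)\in J$ would give $(xv)u\in J$ by (I3), and hence $x\in J$. This proves \eqref{eq:rej}.

By (I6) and (I2), the conditions $x(v+u)\in J$, $(xv)u\in J$ and $(xu)v\in J$ are equivalent. They hold if $u$ or $v$ is rejecting, and they fail if both are harmless. Thus
\begin{equation}\label{eq:rejsum}
\text{$v+u$ is rejecting iff $u$ or $v$ is rejecting.}
\end{equation}

Now let $r$ be $vu$ or $v+u$, and let $\alpha$ be $\kappa(v)\kappa(u)$ or $\kappa(v)+\kappa(u)$, respectively. By \eqref{eq:rej} and \eqref{eq:rejsum}, $\kappa(r)=c$ iff $\alpha=c$. So assume that both lie in $\{0,p\}$. If there is no rejecting term, then $\kappa$ is constantly $0$ and we are done. Otherwise fix a rejecting term $k$. Then
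\begin{center}
$\kappa(r)=0$ \ iff \ $kr$ is rejecting \ iff \ $(kv)u$ is rejecting \ iff \ $\kappa(v)=\kappa(u)=0$.
\end{center}
The first equivalence is \eqref{eq:rej}. For a product, the second follows from (I3) and (I5). For a sum it follows from \eqref{eq:rejsum}, because $kr=(kv)u+v$ and $v$ is harmless. The third follows from two applications of \eqref{eq:rej}, since $\alpha\ne c$. The last condition says that $\alpha=0$, as desired.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Since $s=t$ is not in $T$, we may assume by Lemma~\ref{lem:ideal} and symmetry that $s\notin I_t$. Take $J\supseteq I_t$ and $x$ from Lemma~\ref{lem:max}. For a variable $y$, put $h(y)=\kappa(y)$ if $y\in J$, and $h(y)=c^*$ otherwise. In particular $h(x)=c^*$.

We claim that $h(r)=\kappa(r)$ for every $r\in J$, by induction on $r$. The cases of a variable, of $0$ and of a sum follow from the definition of $h$ and Lemma~\ref{lem:kappa}(b). Let $r$ be $r_1r_2$. Then $r_2\in J$, so $h(r_2)=\kappa(r_2)$. If $r_2$ is rejecting, then $h(r)=c=\kappa(r)$ by Lemma~\ref{lem:kappa}(a). If $r_2$ is harmless, then $r_1\in J$, and Lemma~\ref{lem:kappa}(b) applies.

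(i) By the claim, all terms of $J$ are unmarked, and $t$ is one of them. The judges of the chosen occurrence of $x$ are harmless, so their values lie in $\{0,p\}$. By Lemma~\ref{lem:judge}(a), $h(s)$ is marked.

(ii) Let $r$ be a term whose variables other than $x$ are unmarked, and so belong to $J$. We show that $r\in J$ iff $h(r)$ is unmarked. This suffices, because $J$ is closed under equality in $T$. One direction is the claim. We prove the other by induction on $r$, where only the case of a product $r_1r_2$ needs an argument. If $h(r_1r_2)$ is unmarked, then so is $h(r_2)$, and $r_2\in J$. If $h(r_2)\ne c$, then $h(r_1)$ is unmarked, so $r_1\in J$ and $r_1r_2\in J$. If $h(r_2)=c$, then $r_2$ is rejecting. The ideal $J:r_2$ then contains $x$ and all of $J$. It therefore contains $r_1$, and again $r_1r_2\in J$.

(iii) Suppose that the product is associative in $T$. For rejecting $k$ and any $u\in J$ we have $x(ku)=(xk)u\in J$. So $\kappa$ never takes the value $p$.
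\end{proof}

\section{Proof of Lemma \ref{lem:sound}}\label{app:sound}

Here the variables stand for elements of $\bC$. Axioms \ax{U-0}, \ax{U-1} and \ax{F-1} are immediate. Axiom \ax{U-4} follows from Lemma~\ref{lem:judge}(b,c), because $\alpha\sqsubseteq\beta$ implies $\alpha+\beta=\beta$.

In \ax{U-3}, both sides equal $x$ if $y=z=0$, and otherwise both have the status of $y+z$. Each side is marked iff $y$ or $z$ is marked, or $x$ is marked and neither $y$ nor $z$ has status $c$.

In each remaining axiom, all summands on both sides end with the same variable, which is $w$ in \ax{F-4} and $z$ elsewhere. If its value is $p^*$, $c$ or $c^*$, both sides have that value. Two cases are left.

\medskip\noindent\emph{The last variable is $p$.} Both sides have status $p$, so we compare marks.
\begin{itemize}
\item In \ax{U-2}, each side is marked iff $x$ or $y$ is.
\item In \ax{U-5}, the left side is marked iff $x$ or $y$ is. In the first case $x(wz)$ is marked, and in the second $(xy)z$ is.
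\item In \ax{F-2} and \ax{F-3}, each side is marked iff $xy$ is.
\item In \ax{F-4}, the two factors on the left have status $p$, and the second is $\sqsubseteq$ the first. Their product is therefore the first factor.
\item In \ax{F-5}, each side is marked iff one of $x$, $y$ and $w$ is.
\end{itemize}

\noindent\emph{The last variable is $0$.} Axioms \ax{U-2}, \ax{U-5} and \ax{F-2} become trivial. Axiom \ax{F-3} becomes $(xy)y=xy$, and \ax{F-4} becomes an instance of $\alpha\alpha=\alpha$. Both are clear from the definition of the product. Axiom \ax{F-5} becomes $(xw)(xy)=w(xy)$. If $xy=0$, then $x=0$ and both sides equal $w$. If $xy=p$, then $x$ is unmarked, so $xw$ is marked iff $w$ is, and the two sides agree. Otherwise both sides equal $xy$. \qed

\end{document}
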